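# A Short Proof of Low Switching Cost for the Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Li, Zhang and Zhou (2020) showed that the multinomial logit bandit with $N$ items and known horizon $T$ admits almost optimal regret with $O(N\log\log T)$ assortment switches. With a second algorithm they obtained $O(N\log^2T)$ item switches, later refined to $O(N\log T)$. We derive both results from one inequality for one UCB algorithm. The proof is elementary and self-contained, and it improves both regret bounds. It also gives an anytime algorithm with $O(N\log T)$ item switches, which answers a question of those authors.

## 1. Introduction

An instance of the MNL-bandit consists of $N$ items and a capacity $K\le N$. Item $i$ has a known reward $r_i\in[0,1]$ and an unknown preference parameter $v_i\in[0,1]$. At step $t$ a policy offers an assortment $S_t\subseteq[N]$ with $|S_t|\le K$ and observes a choice $a_t\in S_t\cup\{0\}$, where $0$ means no purchase. Given the past and $S_t=S$, the choice probabilities are
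$$
p_0(S)=\frac1{1+\sum_{j\in S}v_j},\qquad p_i(S)=v_i\,p_0(S)\quad(i\in S).
$$
For a nonnegative vector $\boldsymbol w$, write
$$
R(S,\boldsymbol w)=\frac{\sum_{i\in S}r_iw_i}{1+\sum_{i\in S}w_i}.
$$
The optimal revenue is $\theta^\star=\max_{|S|\le K}R(S,\boldsymbol v)$, and the regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(\theta^\star-R(S_t,\boldsymbol v)\big).
$$

A retailer pays for rearranging a display, so a good policy should also change its offer rarely. Dong et al. (2020) measure this by the *assortment switching cost* and the *item switching cost*,
$$
\Psi^{(\mathrm{asst})}_T=\sum_{t<T}\mathbb I[S_t\ne S_{t+1}],\qquad
\Psi^{(\mathrm{item})}_T=\sum_{t<T}|S_t\oplus S_{t+1}|,
$$
where $\oplus$ is the symmetric difference. The first is at most the second. (Their sums include a term $t=T$, which adds at most $N$.) Throughout, $T\ge4$, $\log$ has base 2, and $\lesssim$ hides a universal constant.

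**Our results.** We prove the guarantees of the two main theorems of Dong et al., each in a stronger form.

*Assortment switches.* For known $T\ge N^4$, their Theorem 4 gives expected regret $O(\sqrt{NT\log T}\,\log\log T)$ with $O(N\log\log T)$ expected assortment switches. Our Theorem 4 needs only $T\ge N^2$, gives expected regret $O(\sqrt{NT\log T})$, and has the same switching bound on every run.

*Item switches.* For known $T$, their Theorem 10 gives expected regret $O(\sqrt{NT}\log^{1.5}(NT))$ with $O(N\log^2T)$ expected item switches. Their Appendix F lowers the latter to $O(N\log T)$. Our Theorem 5 gives expected regret $O(\sqrt{NT}\log T)$ with $O(N\log T)$ expected item switches, even when $T$ is unknown. They left the anytime case open.

Theorem 5 also covers their anytime bound on assortment switches (their Theorem 2). Its regret is $O(\sqrt{NT\log T}+N\log^2T)$, and their proof has the same lower-order term.

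Our algorithm differs from theirs, and we make no claim about their particular procedures. We do not revisit their lower bounds.

**Technical contributions.** Two observations shorten the proof.

The first is to schedule the updates of an item mainly by its number of *purchases*. Dong et al. count the epochs in which the item is offered. The right number of epochs between updates depends on $v_i$. Their rule therefore has two regimes and uses an estimate of $v_i$, and a second concentration argument converts epochs back to purchases. But the relative error after $n$ purchases is about $1/\sqrt n$ whatever $v_i$ is, and there are at most $T$ purchases in total. So a fixed grid suffices, and the number of switches is a deterministic count.

The second is that $\theta^\star$ needs no search procedure. Dong et al. keep assortments stable by freezing a revenue threshold, which they locate through an outer search and an inner statistical test. We round down the optimistic revenue that UCB already computes. This quantity never increases, so the sum that bounds the regret also bounds its distance from $\theta^\star$. As a result, the rounded value changes only $O(\log T)$ times in expectation.

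**Related work.** The closest work is Dong et al. (2020). From it we take deferred updates, non-increasing confidence bounds, and the fact that one update moves $O(1)$ items when the threshold is fixed. The optimistic analysis of the MNL-bandit is due to Agrawal et al. (2019), and the threshold form of assortment optimization appears in Rusmevichientong et al. (2010). Saha and Gaillard (2024) avoid epochs by comparing each item with the no-purchase option. We use their counters and, as they do, turn choice probabilities into counter increments. Their algorithm may switch at every step.

Grids with $O(\log\log T)$ points come from work on bandits with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Square-root tail bounds for the binomial go back to Okamoto (1959), and restarting with squared horizons is standard (Auer and Ortner, 2010). Zhang et al. (2022) study limited switches together with inventory constraints, and obtain regret $\tilde O(T^{1-\alpha/2})$ with $O(T^\alpha)$ switches. We know of no other proof of the two theorems above.

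## 2. Warm-up: One algorithm and one inequality

**The counters and the grids.** Let $n_i$ count the purchases of item $i$. Let $z_i$ count the steps at which $i$ was offered and nothing was bought. We update the upper confidence bound $\hat v_i$ only when one of these counters reaches a grid point. For a real $M\ge0$ and an integer $\rho\ge2$, the two grids are
$$
P=\{g_0,g_1,\dots\},\qquad Q=\{1,\rho,\rho^2,\dots\},
$$
where
$$
g_0=1,\qquad g_{j+1}=2g_j+\big\lfloor (Mg_j^2)^{1/3}\big\rfloor .
$$
Put $\lambda=\sqrt{2\ln(NT^3)}$, so that $\lambda\ge1$.

> **Algorithm 1: Grid-UCB**
>
> **Input:** the horizon $T$, the parameters $M$ and $\rho$, and precisions $\epsilon_1,\dots,\epsilon_T\ge0$.
>
> Set $\hat v_i\gets1$ and $n_i,z_i\gets0$ for all $i$. For $t=1,\dots,T$:
>
> 1. Let $\hat\theta_t=\max_{|S|\le K}R(S,\hat{\boldsymbol v})$ and $\theta_t=\epsilon_t\lfloor\hat\theta_t/\epsilon_t\rfloor$. If $\epsilon_t=0$, let $\theta_t=\hat\theta_t$.
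> 2. Rank the items with positive score $\hat v_i(r_i-\theta_t)$ by decreasing score, breaking ties by index. Offer the first $K$, or all of them if there are fewer.
> 3. Observe $a_t$ and increment the counters.
> 4. For each $i$ such that $n_i$ has just reached a point of $P$ or $z_i$ has just reached a point of $Q$, *update*
> $$\hat v_i\gets\min\big\{\hat v_i,\ (\sqrt{n_i}+\lambda)^2/z_i\big\},$$
> reading division by zero as $+\infty$.

The next theorem bounds the regret and the error of $\hat\theta_t$ together.

**Theorem 1.** *For every $t\le T$, Algorithm 1 satisfies*
$$
\mathbb E\Big[\mathrm{Reg}_t+t\,|\hat\theta_t-\theta^\star|\Big]\lesssim
\sum_{s\le t}\epsilon_s+\lambda\sqrt{Nt}+\lambda N\sqrt M+\lambda^2N\rho\,(1+\log_\rho T).
$$

Let $\mathcal E$ be the event that
$$
\big|\sqrt{n_i}-\sqrt{v_iz_i}\big|\le\lambda
$$
holds for all items throughout the run. The following lemma is a binomial tail estimate, proved in Appendix A.

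**Lemma 2.** $\Pr[\mathcal E]\ge1-1/T$.

Write $\lfloor x\rfloor_P$ for the largest point of $P$ that is at most $\max\{x,1\}$, and define $\lfloor x\rfloor_Q$ likewise.

**Lemma 3.** *On $\mathcal E$, at the start of every step and for every item $i$,*
$$
0\le\hat v_i-v_i\le\frac{8\lambda v_i}{\sqrt{\lfloor n_i\rfloor_P}}+\frac{8\lambda^2}{\lfloor z_i\rfloor_Q}.
$$

*Proof.* The initial value $1$ and every candidate in Step 4 are at least $v_i$, which gives the lower bound. If $z_i=0$, the upper bound holds because $\hat v_i\le1$.

Otherwise let $(n,z)$ be the counters at the latest update of $i$. Then $\max\{n,1\}\ge\lfloor n_i\rfloor_P$ and $z\ge\lfloor z_i\rfloor_Q$. With $x=\sqrt{v_iz}$ we have $\sqrt n\le x+\lambda$, so
$$
\hat v_i\le\frac{(x+2\lambda)^2}z=v_i+\frac{4\lambda x}z+\frac{4\lambda^2}z .
$$
If $x\le\lambda$, the middle term is at most $4\lambda^2/z$. If $x>\lambda$, then $\sqrt{\max\{n,1\}}\le2x$, and the middle term equals $4\lambda v_i/x\le8\lambda v_i/\sqrt{\max\{n,1\}}$. ∎

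*Proof of Theorem 1.* The definition of $R$ gives
$$
\Big(1+\sum_{i\in S}w_i\Big)\big(\theta-R(S,\boldsymbol w)\big)=\theta-\sum_{i\in S}w_i(r_i-\theta).\tag{1}
$$
Items with $r_i\le\theta$ can be dropped from $S$ without decreasing the last sum. Writing $x_+=\max\{x,0\}$, we obtain
$$
\max_{|S|\le K}R(S,\boldsymbol w)\ge\theta
\iff
\max_{|S|\le K}\sum_{i\in S}w_i(r_i-\theta)_+\ge\theta.\tag{2}
$$
The condition on the right is preserved when $\boldsymbol w$ increases. Hence $\hat\theta_s$ is non-increasing in $s$ on every run, and $\hat\theta_s\ge\theta^\star$ on $\mathcal E$.

**Charging one step.** Using the counters at the start of step $s$, define the charge
$$
c_s=8\sum_{i\in S_s}\left(\frac{\lambda\,\mathbb I[a_s=i]}{\sqrt{\lfloor n_i\rfloor_P}}+\frac{\lambda^2\,\mathbb I[a_s=0]}{\lfloor z_i\rfloor_Q}\right),
$$
and let $\bar c_s\ge0$ be its conditional expectation given the past.

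Since $\theta_s\le\hat\theta_s$, (2) and the choice of $S_s$ give $\sum_{i\in S_s}\hat v_i(r_i-\theta_s)\ge\theta_s$. Substitute this into (1) with $\boldsymbol w=\boldsymbol v$. On $\mathcal E$,
$$
\theta_s-R(S_s,\boldsymbol v)\le p_0(S_s)\sum_{i\in S_s}(\hat v_i-v_i)(r_i-\theta_s)\le\bar c_s .
$$
The last inequality uses Lemma 3, $r_i-\theta_s\le1$, and $p_0(S_s)v_i=p_i(S_s)$.

On $\mathcal E$ we have $\hat\theta_s\ge\hat\theta_t\ge\theta^\star$ for all $s\le t$, and therefore
$$
\mathrm{Reg}_t+t\,|\hat\theta_t-\theta^\star|\le\sum_{s\le t}\big(\hat\theta_s-R(S_s,\boldsymbol v)\big)\le\sum_{s\le t}(\epsilon_s+\bar c_s).
$$
The left side never exceeds $2T$, so Lemma 2 yields
$$
\mathbb E\Big[\mathrm{Reg}_t+t\,|\hat\theta_t-\theta^\star|\Big]\le2+\sum_{s\le t}\epsilon_s+\mathbb E\sum_{s\le t}c_s.\tag{3}
$$

**Summing the charges.** Each term of $c_s$ is paid exactly when its counter increases. With $n_i$ and $z_i$ now denoting the counters after step $t$,
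$$
\sum_{s\le t}c_s=8\sum_{i=1}^N\left(\lambda\sum_{k=0}^{n_i-1}\frac1{\sqrt{\lfloor k\rfloor_P}}+\lambda^2\sum_{k=0}^{z_i-1}\frac1{\lfloor k\rfloor_Q}\right).
$$
A point $q\in Q$ equals $\lfloor k\rfloor_Q$ for at most $\rho q$ values of $k$. So the second inner sum is at most $\rho(1+\log_\rho T)$. Similarly, the first inner sum is at most
$$
\sum_{j:\,g_j\le n_i}\frac{g_{j+1}}{\sqrt{g_j}}
\le\sum_{j:\,g_j\le n_i}\big(2g_j^{1/2}+M^{1/3}g_j^{1/6}\big)
\lesssim n_i^{1/2}+M^{1/3}n_i^{1/6}
\lesssim\sqrt{n_i}+\sqrt M .
$$
Here we summed geometric series, using $g_{j+1}\ge2g_j$. Finally, $\sum_in_i\le t$ gives $\sum_i\sqrt{n_i}\le\sqrt{Nt}$. Substituting into (3) proves the theorem. ∎

## 3. Achieving $O(N\log\log T)$ assortment switches when $T$ is known

For assortment switches we take sparse grids and do not round.

**Theorem 4.** *Let $T\ge N^2$. With $M=T/N$, $\rho=\lceil T^{1/5}\rceil$ and all $\epsilon_t=0$, Algorithm 1 satisfies*
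$$
\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{NT\log T},
$$
*and on every run*
$$
\Psi^{(\mathrm{asst})}_T\le N\big(\lceil2\log\log T\rceil+8\big).
$$

**Bounding the number of assortment switches.** The assortment is a function of $\hat{\boldsymbol v}$, so it suffices to count updates. Since $g_{j+1}\ge(Mg_j^2)^{1/3}$, induction gives
$$
g_j\ge M^{1-(2/3)^j}.
$$
Let $J=\lceil2\log\log T\rceil$. Then $(2/3)^J\le1/\log T$, and $1\le M\le T$, so $g_J\ge M/2$. From $g_J$ on, consecutive points of $P$ are at least $M/2$ apart.

Thus an item purchased $n_i$ times reaches at most $J+2n_i/M$ points of $P$. It also reaches at most $1+\log_\rho T\le6$ points of $Q$. Since $\sum_in_i\le T=NM$, there are at most $N(J+8)$ updates.

**Bounding the expected regret.** Here $\lambda^2\lesssim\log T$, so Theorem 1 gives
$$
\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{NT\log T}+NT^{1/5}\log T.
$$
As $\sqrt N\le T^{1/4}$, the last term is at most $\sqrt N\,T^{9/20}\log T\lesssim\sqrt{NT}$. This proves Theorem 4. ∎

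## 4. Achieving $O(N\log T)$ item switches

For item switches we let both grids be the powers of two, and we round the threshold. Call the steps $t\le T$ with $2^k\le t<2^{k+1}$ *phase $k$*, and put $\eta_k=\lambda\sqrt{N/2^k}$.

**Theorem 5.** *With $M=0$, $\rho=2$, and $\epsilon_t=\eta_k$ throughout phase $k$, Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{Reg}_T]\lesssim\min\Big\{\sqrt{NT\log T}+N\log^2T,\ \sqrt{NT}\log T\Big\}
$$
*and*
$$
\mathbb E\big[\Psi^{(\mathrm{item})}_T\big]\lesssim N\log T.
$$
*Moreover, there is an anytime algorithm with the same bounds for every $T$.*

**Bounding the expected regret.** Since $\epsilon_s\le\lambda\sqrt{2N/s}$, Theorem 1 gives, for every $t\le T$,
$$
\mathbb E\Big[\mathrm{Reg}_t+t\,|\hat\theta_t-\theta^\star|\Big]\lesssim\lambda\sqrt{Nt}+\lambda^2N\log T.\tag{4}
$$
If $N>T$, both regret bounds follow from $\mathrm{Reg}_T\le T$. Otherwise $\lambda^2\lesssim\log T$, and (4) gives the first bound. The second follows from the first and $\mathrm{Reg}_T\le T$, because $\min\{T,N\log^2T\}\le\sqrt{NT}\log T$.

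**Bounding the number of item switches.** Pass from $S_t$ to $S_{t+1}$ by making the updates one at a time at threshold $\theta_t$, and then changing the threshold to $\theta_{t+1}$.

An update changes one score and preserves the order of all the other items. So at most one item leaves the assortment and at most one enters. There are at most $2N(1+\log T)$ updates, which together cost $O(N\log T)$ item switches.

A change of threshold costs at most $N$ item switches. It remains to show that the threshold changes $O(\log T)$ times in expectation. At most $\log T$ changes occur between phases. If $\eta_k>1$, the threshold is $0$ throughout phase $k$.

Now let $\eta_k\le1$, and let $a$ and $b$ be the first and last steps of phase $k$. Because $\hat\theta_t$ is non-increasing, the threshold changes at most
$$
1+\frac{\hat\theta_a-\hat\theta_b}{\eta_k}
$$
times within the phase. Dividing (4) by $t\ge2^k$ gives
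$$
\mathbb E|\hat\theta_t-\theta^\star|\lesssim\eta_k+\eta_k^2\log T\qquad\text{for }t\in\{a,b\}.
$$
So the expected number of changes in the phase is $O(1+\eta_k\log T)$. There are at most $1+\log T$ phases, and the values $\eta_k\le1$ form a geometric sequence with sum $O(1)$. The total is $O(\log T)$, as required.

**Removing the knowledge of $T$.** Run fresh copies of the algorithm one after another, with horizons $T_j=2^{2^j}$ for $j=1,2,\dots$. Suppose copy $m$ is running at time $T$. Then $T_m\le T^2$, and so $\sum_{j\le m}\log T_j\le4\log T$.

Copy $j$ makes $O(N\log T_j)$ expected item switches, including at most $N$ at its restart. These sum to $O(N\log T)$.

For the regret we may again assume $N\le T$, so every copy has $\lambda^2\lesssim\log T$. Let $t_j\le T$ be the number of steps that copy $j$ has taken by time $T$. The lengths of the completed copies grow at least geometrically, so $\sum_j\sqrt{t_j}\lesssim\sqrt T$. Applying (4) to each copy with $t=t_j$ and summing gives $O(\sqrt{NT\log T}+N\log^2T)$. The second regret bound follows as before. This proves Theorem 5. ∎

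## 5. Conclusion

The assortment and item switching guarantees of Dong et al. follow from Theorem 1 under two choices of parameters. Counting purchases makes the update grid independent of the unknown preferences. Rounding the optimistic revenue replaces the search for $\theta^\star$, and a restart argument then gives $O(N\log T)$ item switches in the anytime setting. We do not settle their question of whether $O(N\log\log T)$ item switches suffice when the horizon is known.

## References

- S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019. arXiv:1706.03880.
- P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
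- K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. *ICML*, PMLR 119:2607–2615, 2020. arXiv:2007.04876.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 1959.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- P. Rusmevichientong, Z.-J. M. Shen and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 2010.
- A. Saha and P. Gaillard. Stop relying on no-choice and don't repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917, 2024.
- H. Zhang, Y. Yang, F. Wu and Q. Zhang. MNL-bandits under inventory and limited switches constraints. arXiv:2204.10787, 2022.

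## Appendix A. Proof of Lemma 2

Fix an item $i$. Record a head whenever $n_i$ increases and a tail whenever $z_i$ increases. Condition on the past and on a symbol being recorded at the current step. Whatever assortment is offered, the symbol is a head with probability $p=v_i/(1+v_i)$ and a tail with probability $q=1-p\ge1/2$. Hence a given word with $n$ heads and $z$ tails is a prefix of the record with probability at most $p^nq^z$.

Let $m=n+z\ge1$, $x=n/m$ and $y=z/m$. The probability that $(n_i,z_i)$ ever equals $(n,z)$ is at most
$$
\begin{aligned}
\binom mn p^nq^z
&\le(p/x)^n(q/y)^z\\
&\le\big(\sqrt{px}+\sqrt{qy}\big)^{2m}\\
&=\Big(1-\big(\sqrt{qx}-\sqrt{py}\big)^2\Big)^m\\
&\le\exp\Big(-q\big(\sqrt n-\sqrt{v_iz}\big)^2\Big),
\end{aligned}
$$
where factors with exponent zero are omitted. The first line uses $\binom mn x^ny^z\le1$. The second is the AM–GM inequality for $\sqrt{p/x}$ and $\sqrt{q/y}$ with weights $x$ and $y$. The third uses $p+q=x+y=1$, and the last uses $1-u\le e^{-u}$ and $p=v_iq$.

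If $|\sqrt n-\sqrt{v_iz}|>\lambda$, this probability is at most $e^{-\lambda^2/2}=1/(NT^3)$. There are $T(T+3)/2\le T^2$ pairs with $1\le n+z\le T$, and the pair $(0,0)$ satisfies the required inequality. A union bound over pairs and items completes the proof. ∎
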